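# Private Robust Regression from 2p Cutting Planes

Claude

*Autonomous unpublished manuscript*

## Abstract

The central result of Dwork and Lei's work on differential privacy and robust statistics concerns an algorithm for linear regression with $p$ coefficients. The algorithm is private on every database, runs in time $O(n^{p+1})$, and on well-behaved random data almost always answers and is consistent.

We give a short, self-contained proof for the same algorithm in every fixed dimension. Empirical process theory is replaced by Hoeffding's inequality at $2p$ fixed points. The composition theorems are replaced by a one-line inequality about independent events, which also improves the privacy constant.

The original statement omits a nondegeneracy condition that the original proof uses. We state the condition, and show that the theorem is false without it.

## 1 Introduction and Background

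### 1.1 Propose-Test-Release and Regression

Differential privacy [6] limits the effect that one row of a database can have on the distribution of an algorithm's output. A robust estimator responds little to one row of a typical database, but privacy must hold on all databases. Dwork and Lei [5] bridged this gap with *Propose-Test-Release*: choose a noise level, check privately that the data are stable enough for it, and answer only if they are.

Their most demanding application is the regression algorithm $\mathcal R_H$, analyzed in [5, Theorem 17]. That proof draws on much of their paper. Privacy comes from composition theorems for nested and parallel cascades. Utility comes from a separate theorem on scale estimation, a geometric formula for the stability of the estimator, and a uniform deviation bound for an empirical process.

### 1.2 Our Results

We prove all three parts of that theorem without assuming any result of [5].

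*Utility.* A sample median can be located by counting the data to the left of two fixed points. The difficulty identified in [5] is that a cell in higher dimension has infinitely many boundary points. However, there is no need to examine the boundary. A subgradient at one point excludes a whole half-space of possible minimizers, and $2p$ well-chosen half-spaces leave only a small region. Editing a few rows barely moves these subgradients, so the minimizer stays trapped. The same lemma handles the quartiles used to estimate scale.

*Privacy.* The algorithm tries several grids, but its answer does not depend on which grid passed its test. It only matters that some grid passed, and this event is no more revealing than a single test. We can therefore compare the output distributions directly.

*Computation.* Here we keep the plan of [5], which is to search a hyperplane arrangement. We need only its vertices, and the argument covers degenerate databases in every dimension.

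Two points in the original statement need care. Remarks 2 and 3 describe them, and Section 5 justifies our reading by examples.

### 1.3 Related Work

The algorithm, the theorem and the formula in Lemma 5 are due to Dwork and Lei [5]. We know of no other proof of their theorem. Later work treats other mechanisms: Propose-Test-Release for location [3], for high-dimensional estimation [16] and for single parameters [2], and the inverse sensitivity mechanism [1]. Ke and Avella Medina [13] study the number of changes needed to move an M-estimator a given distance.

Convexity has long been used to simplify the analysis of estimators, notably by Haberman [9], Niemiro [17], and Hjort and Pollard [10]. This is the work closest to our Lemma 7. The method of [10] upgrades pointwise convergence of the objective to uniform convergence on a ball, a step we avoid. In one dimension our argument is the classical one [12] (see also [8]), and excluding half-spaces is the idea of the cutting-plane method [14].

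Lemma 4 is presumably folklore. Savings of a similar kind drive private selection [4, 15]. Lemma 6 uses two standard devices: tiling a zonotope by parallelepipeds [20], and breaking ties by perturbation [7].

## 2 Definitions

Databases $D,D'$ of $n$ rows are *adjacent* if they differ in one row. An *edit* adds or deletes a row, so a replacement is two edits. We write $P$ and $P'$ for probabilities over an algorithm's coins on inputs $D$ and $D'$. The algorithm is *$(\varepsilon,\delta)$-differentially private* if $P(S)\le e^\varepsilon P'(S)+\delta$ for all adjacent $D,D'$ and all measurable sets $S$ of outputs. The output $\perp$ is a refusal to answer.

For $h\in(0,\infty)^q$, an *$h$-grid* is a partition of $\mathbf R^q$ into boxes, called *cells*. The $d$th axis is cut either into the intervals $[kh_d,(k+1)h_d)$, $k\in\mathbf Z$, or into their translates by $h_d/2$. There are $2^q$ such grids. Choosing the better option on each axis gives:

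> **(G)** For every $\theta$, some $h$-grid has a cell containing all $\theta'$ with $|\theta'_d-\theta_d|<h_d/4$ for all $d$.

We use four textbook facts.

1. The distribution $\mathrm{Lap}(s)$ has density $e^{-|z|/s}/(2s)$. Shifting it by $t$ changes probabilities by a factor of at most $e^{|t|/s}$. Its mass above $t\ge0$ is $\frac12e^{-t/s}$.
2. (Hoeffding [11].) A sum of $N$ independent variables in $[-1,1]$ is more than $Nt$ from its mean with probability at most $2e^{-Nt^2/2}$.
3. ([18, §23].) For convex $\psi:\mathbf R^q\to\mathbf R$, let $\partial\psi(\theta)$ be the set of *subgradients*, the vectors $\gamma$ with $\psi(\theta')\ge\psi(\theta)+\gamma\cdot(\theta'-\theta)$ for all $\theta'$. Then $\partial(\psi_1+\psi_2)=\partial\psi_1+\partial\psi_2$, and $\theta$ is a minimizer exactly when $0\in\partial\psi(\theta)$.
4. ([19, Ch. 8].) A nonempty polyhedron in $\mathbf R^q$ containing no line has extreme points, each determined by $q$ independent tight constraints. An affine function bounded below on it is minimized at one of them. A bounded polyhedron is their convex hull.

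Throughout, $\|\cdot\|$ is the Euclidean norm. Operations on real numbers and random draws have unit cost. Implied constants may depend on all parameters except $n$, and in statistical statements also on the data distribution.

## 3 Linear Regression

A row is a pair $(x,y)$ with $0\ne x\in\mathbf R^p$ and $y\in\mathbf R$. The estimator $\beta(D)$ is a minimizer, selected by any fixed rule, of
$$f_D(\beta)=\sum_{(x,y)\in D}\frac{|x\cdot\beta-y|}{\|x\|}.$$

Let $m=\lfloor n/p\rfloor$, assume $m\ge12$, and put $\lambda=1+1/\ln m$. The interquartile range of $w_1\le\dots\le w_m$ is $\mathrm{IQR}=w_b-w_a$, where $a=\lfloor m/4\rfloor+1$ and $b=m+1-a$. Fix $\varepsilon>0$, $\alpha\in(0,\frac12)$ and $\kappa\in\{1,2\}$. The case displayed in [5] is $p=2$, $\alpha=\frac14$. Remark 2 explains $\kappa$.

**The algorithm $\mathcal R_H$**

1. Randomly form $m$ disjoint blocks of $p$ rows, and take the least squares solution in each (of least norm, if it is not unique). Let $D^{(d)}$ list the $d$th coordinates of these solutions, and let $H_d=\log_\lambda\mathrm{IQR}(D^{(d)})$.
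2. *Scale tests, one group for each $d$.* For each of the two grids of width 1 on $\mathbf R$, let $A_0$ be the least number of replacements in $D^{(d)}$ that move $H_d$ out of its cell. Here $\{-\infty\}$ counts as a cell. The test passes if $A_0+\mathrm{Lap}(1/\varepsilon)>\ln^2m+1$.
3. Draw $z_d\sim\mathrm{Lap}(1/\varepsilon)$ and set $h_d=n^{-\alpha}\lambda^{H_d+z_d}$. If $H_d=-\infty$, set $h_d=n^{-1/2}$.
4. *Regression tests, one group.* For each $h$-grid, let $C$ be the cell containing $\beta(D)$. Let $A$ be the least number of edits giving a database $\hat D$ for which $f_{\hat D}$ has a minimizer outside $C$. The test passes if $A+\mathrm{Lap}(2/(\kappa\varepsilon))>\ln^2n+2$.
5. If each of the $p+1$ groups has a test that passed, output $\beta(D)$ with $\mathrm{Lap}(h_d/\varepsilon)$ added to coordinate $d$. Otherwise output $\perp$.

All draws are independent. In [5], each grid has its own copy of the noise in Step 3 or Step 5, and the copy belonging to the first passing grid is used. The copies are identically distributed and independent of that group's tests, so the output distribution is the same as here. (The threshold in Step 4 is misprinted there as $\ln n^2+2$.)

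In the *statistical setting*, the rows are independent copies of $(X,Y)$ with $Y=X\cdot\beta^*+\phi$. The error $\phi$ is independent of $X$, with a continuous distribution symmetric about 0. As in [5], the matrix $\mathbf X$ of $p$ independent copies of $X$ is almost surely invertible. A block solution is then $\beta^*+\tilde\phi$, where $\tilde\phi=\mathbf X^{-1}(\phi_1,\dots,\phi_p)^T$.

**Theorem 1.**

*(a) $\mathcal R_H$ is $(K\varepsilon,\delta)$-differentially private, where*
$$K=\max\{p+\kappa2^p,\ 3p+\kappa\},\qquad \delta=2^p\,m^{-(\varepsilon/2)\ln m}.$$

*(b) $\mathcal R_H$ can be run in time $O(n^{p+1})$ on every database.*

*(c) In the statistical setting, suppose that*

- *(i) each $\tilde\phi_d$ has a continuous positive density;*
- *(ii) $f(\beta)=E\big[|X\cdot\beta-Y|/\|X\|\big]$ is twice continuously differentiable, and $\nabla^2f(\beta^*)$ is nonsingular.*

*Then, over the data and the coins, $\Pr(\mathcal R_H(D)=\perp)=O(n^{-c\ln n})$ for some $c>0$, and $\mathcal R_H(D)\to\beta^*$ in probability.*

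**Remark 2 (the test noise).** The noise in Step 4 is specified in [5] only by analogy with earlier tests. Calibrating it to the sensitivity of $A$, which is 2, gives $\kappa=1$. Reusing $\mathrm{Lap}(1/\varepsilon)$ gives $\kappa=2$. For $p=2$ we obtain $K=7$ and $K=10$ respectively, both below the constant 11 of [5]. For general $p$ and $\kappa=1$, our $K$ is below their constant $2^p+3p+1$. That general constant is false for $\kappa=2$ (Example 9).

**Remark 3 (the Hessian).** In place of nonsingularity, [5] asks that $E[XX^T/\|X\|]$ be positive definite. When $\phi$ has a bounded continuous density $\eta$, the Hessian is $2\eta(0)$ times this matrix, so the omitted condition is $\eta(0)>0$. The original proof does use nonsingularity. Its inequality (24) bounds $\|\nabla f\|$ below by a multiple of $\|h\|$ outside a box of sides $h_d/4$ about $\beta^*$, and this fails along a null vector of the Hessian. Under the printed hypotheses alone, part (c) is false (Example 8).

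## 4 Proof of Theorem 1

### 4.1 Privacy

**Lemma 4.** *Let $E_1,\dots,E_k$ be independent under both $P$ and $P'$, and let $\Lambda\ge1$. If $P(E_j)\le\Lambda P'(E_j)$ for all $j$, then $P(\bigcup E_j)\le\Lambda P'(\bigcup E_j)$.*

*Proof.* By induction we may take $k=2$. Let $s=P(E_1)$ and $t=P(E_2)$. Since $s+t-st$ is nondecreasing in each variable on $[0,1]^2$,
$$P'(E_1\cup E_2)\ge \frac s\Lambda+\frac t\Lambda-\frac{st}{\Lambda^2}\ge\frac{s+t-st}\Lambda.\qquad\square$$

*Proof of (a).* Fix adjacent $D,D'$ and condition on the choice of blocks, so that $D^{(d)}$ and $D'^{(d)}$ differ in at most one entry. Primes mark quantities computed from $D'$.

Consider one regression test, with $h$ fixed. If $\beta(D)$ and $\beta(D')$ share a cell, then $A$ and $A'$ are edit distances to the same set of databases, so $|A-A'|\le2$. If they do not, each database is a witness for the other, so $A,A'\in[0,2]$. In both cases the probability of either outcome changes by a factor of at most $e^{\kappa\varepsilon}$. In the second case the test passes with probability at most $2^{-p}\delta$. The same statements hold for a scale test, with 1 in place of 2 and with factor $e^\varepsilon$.

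Suppose that for some $d$ both grids separate $H_d$ from $H'_d$. Then each run returns $\perp$ with probability at least $1-\delta$, and we are done. So assume that $H_d$ and $H'_d$ share a cell for every $d$. The laws of $h$ then satisfy $\mu\le e^{p\varepsilon}\mu'$.

The outcome $\perp$ is the union of $p+1$ independent events, each saying that all tests in one group fail. The probability of such an event changes by a factor of at most $e^{2\varepsilon}$ for a scale group. For the regression group, after integrating over $h$, the factor is at most $e^{(p+\kappa2^p)\varepsilon}$. Lemma 4 gives $P(\perp)\le e^{K\varepsilon}P'(\perp)$.

For $S\subseteq\mathbf R^p$ we have
$$P(S)=\sigma\int\pi(h)\,\nu_h(S)\,d\mu(h).$$
Here $\sigma$ is the probability that every scale group has a pass, $\pi(h)$ is the probability that the regression group has one, and $\nu_h$ is the law of the noisy estimate. By Lemma 4, $\sigma\le e^{p\varepsilon}\sigma'$ and $\pi(h)\le e^{\kappa\varepsilon}\pi'(h)$. If some $h$-grid puts $\beta(D)$ and $\beta(D')$ in one cell, then $\nu_h\le e^{p\varepsilon}\nu'_h$. For all other $h$ we have $\pi(h)\le\delta$. Hence
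$$P(S)\le e^{(3p+\kappa)\varepsilon}P'(S)+\delta .$$
Combine this with the bound for $\perp$, and average over the choice of blocks. $\square$

### 4.2 Ease of Computation

Write $f_D(\beta)=\sum_i\omega_i|x_i\cdot\beta-y_i|$ with $\omega_i=1/\|x_i\|$. By the sum rule, $\partial f_D(\beta)$ consists of the vectors
$$\sum_i t_i\omega_ix_i,\qquad |t_i|\le1,\qquad t_i=\operatorname{sgn}(x_i\cdot\beta-y_i)\ \text{ if }x_i\cdot\beta\ne y_i.\tag{1}$$

**Lemma 5.** *$A=\big\lceil\min\{\|\gamma\|:\gamma\in\partial f_D(\beta),\ \beta\notin C\}\big\rceil$.*

*Proof.* The minimum exists because (1) describes only finitely many compact sets. Every term in (1) has norm at most 1. So if $0\in\partial f_{\hat D}(\beta)$ after $k$ edits, undoing the edits gives $\gamma\in\partial f_D(\beta)$ with $\|\gamma\|\le k$. Conversely, given such a $\gamma\ne0$, add $k$ copies of the row $(\gamma,\gamma\cdot\beta)$. They can contribute $-\gamma$ to (1), so $\beta$ becomes a minimizer. If $\gamma=0$, no edit is needed. $\square$

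**Lemma 6.** *The minimum in Lemma 5 can be found in time $O(n^{p+1})$.*

*Proof.* Take a closed box $C^+$ containing $C$ in its interior. Add its $2p$ bounding hyperplanes as rows of weight $\omega_i=0$. A *basis* is a set $I$ of $p$ rows with independent $x_i$. Its *vertex* $v_I$ solves $x_i\cdot v=y_i$ for $i\in I$.

*Vertices suffice.* Given $\beta\notin C$, let $Q$ be the polyhedron of points $v$ at which every residual $x_i\cdot v-y_i$ is zero or has the same sign as at $\beta$. It contains no line, and by (1), $\partial f_D(v)\supseteq\partial f_D(\beta)$ for $v\in Q$. If $\beta\notin C^+$, then $Q$ is disjoint from $C$. If $\beta\in C^+$, then $Q$ is bounded, so its extreme points cannot all lie in the convex set $C$. In either case $Q$ contains a vertex outside $C$.

*Each basis supplies one parallelepiped.* To break ties, draw independent dummy responses $y_i'\sim\mathrm{Lap}(1)$, and let $v'_I$ solve $x_i\cdot v=y'_i$ for $i\in I$. For $i\notin I$, let $s_i$ be the sign of $x_i\cdot v_I-y_i$. If this residual is zero, use instead the sign of $x_i\cdot v_I'-y_i'$, which is almost surely nonzero. Put
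$$Z_I=\sum_{i\in I}[-1,1]\,\omega_ix_i+\sum_{i\notin I}s_i\omega_ix_i\ \subseteq\ \partial f_D(v_I).$$

For a vertex $v$, the sets $Z_I$ with $v_I=v$ cover $\partial f_D(v)$. To see this, write $\gamma\in\partial f_D(v)$ as in (1), let $T=\{i:x_i\cdot v=y_i\}$, and define
$$\psi(\xi)=\sum_{i\in T}\omega_i\big(|x_i\cdot\xi-y'_i|-t_i(x_i\cdot\xi-y'_i)\big)\ \ge0 .$$
The hyperplanes $x_i\cdot\xi=y_i'$, $i\in T$, cut space into polyhedra containing no line, and $\psi$ is affine on each. So $\psi$ is minimized at some $v'_I$ with $I\subseteq T$. Then $v_I=v$ and $0\in\partial\psi(v'_I)=Z_I-\gamma$.

The required number is therefore the least distance from 0 to a set $Z_I$ with $v_I\notin C$. There are $O(n^p)$ bases, and each $Z_I$ is built in time $O(n)$. Its distance from 0 is found in constant time by examining its at most $3^p$ faces. $\square$

*Proof of (b).* Lemmas 5 and 6 handle Step 4. Since $f_D\ge0$ is affine on each polyhedron $Q$ above, it is minimized at a vertex. Evaluating it at all vertices, for any choice of box, finds a minimizer in time $O(n^{p+1})$.

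It remains to compute $A_0$. Sort the entries, and put $w_t=-\infty$ for $t<1$ and $w_t=+\infty$ for $t>m$. Lowering $i$ entries and raising $j$ leaves the $t$th smallest in $[w_{t-i},w_{t+j}]$. So the new IQR lies between
$$w_{b-i}-w_{a+j}\qquad\text{and}\qquad w_{b+j}-w_{a-i}.$$
For $i+j\le a$ both bounds are attained, an infinite bound meaning that arbitrarily large values occur. For the first, move the $j$ smallest and $i$ largest entries to $w_{a+j}$. For the second, take entries from the $m-2a\ge a$ ranks between the quartiles, and send $i$ far down and $j$ far up.

Taking $i=a$ shows $A_0\le a$. Thus $A_0$ is the least $i+j\le a$ for which one of the two bounds puts $H_d$ outside its cell. Trying all pairs takes time $O(n^2)$. $\square$

### 4.3 Good Behavior in the Statistical Setting

**Lemma 7 (trapping).** *Let $\ell(\theta;w)$ be convex in $\theta\in\mathbf R^q$, with a measurable subgradient $g(\theta;w)\in[-1,1]^q$. Suppose that $G(\theta)=E\,g(\theta;W)$ satisfies*
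$$G(\theta^*+v)=Mv+o(\|v\|)$$
*with $M$ invertible, and let $L$ be the largest absolute entry of $M^{-1}$. Draw $N$ independent copies of $W$.*

*For all sufficiently small $r>0$, the following holds with probability at least $1-4q^2e^{-Nr^2/(72q^2)}$. For every $\hat D$ within $Nr/(6q)$ edits of the sample, every minimizer $\hat\theta$ of $\sum_{w\in\hat D}\ell(\cdot\,;w)$ satisfies $\|\hat\theta-\theta^*\|_\infty\le3Lr$.*

*Proof.* Translate so that $\theta^*=0$. For each of the $2q$ signed coordinate vectors $u$, let
$$\theta_u=rM^{-1}u,\qquad\gamma_u=\sum_{w\in\hat D}g(\theta_u;w).$$
Each coordinate of $\gamma_u-Nru$ is a sum of three errors, each at most $Nr/(6q)$ in absolute value:

- the error in $NG(\theta_u)\approx Nru$, because $r$ is small;
- the sampling error, by Hoeffding's inequality for $2q^2$ sums, with the stated probability;
- the effect of the edits, because each contributes at most 1.

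Hence $\|\gamma_u/(Nr)-u\|_1\le\frac12$.

Since $\gamma_u$ is a subgradient at $\theta_u$ and $\hat\theta$ is a minimizer, $\gamma_u\cdot(\hat\theta-\theta_u)\le0$. Choose $u$ with $u\cdot\hat\theta=\|\hat\theta\|_\infty$. As $\|\theta_u\|_\infty\le Lr$,
$$\|\hat\theta\|_\infty-Lr\ \le\ u\cdot(\hat\theta-\theta_u)\ \le\ \tfrac12\|\hat\theta-\theta_u\|_\infty\ \le\ \tfrac12\big(\|\hat\theta\|_\infty+Lr\big).$$
This rearranges to $\|\hat\theta\|_\infty\le3Lr$. $\square$

*Proof of (c).* Fix $\rho\in(\alpha,\frac12)$ and $0<\zeta<\min\{\alpha,\rho-\alpha\}$. Put $r=n^{-\rho}$ and let $n$ be large. Below we discard a bounded number of events, each of probability $O(n^{-c\ln n})$. The exceptional event of Lemma 7 qualifies, since $nr^2=n^{1-2\rho}$. So does the failure of a test whose count is $\Omega(nr)$, since that requires Laplace noise of size $\Omega(nr)$.

*The scale groups pass.* The entries of $D^{(d)}$ are $m$ independent copies of $\beta_d^*+\tilde\phi_d$. Let $F_d$ be their distribution function and $R_d>0$ its interquartile range. The quartiles $w_a,w_b$ of any list of length $m$ minimize the summed loss
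$$\ell(\theta;w)=(\theta-w)_+-\tau\theta$$
for $\tau=\frac14,\frac34$ respectively. Take $g=\mathbf 1\{w\le\theta\}-\tau$, so that $G=F_d-\tau$. By (i), Lemma 7 applies with $q=1$. After any $mr/12$ or fewer replacements, we therefore still have
$$\mathrm{IQR}=R_d+O(r),\qquad H_d=\log_\lambda R_d+O(r\ln n).$$
The last error is below $\frac14$. By (G), one of the two grids has $A_0>mr/12$, and its test passes.

*The widths are suitable.* Except with probability $m^{-\varepsilon\zeta\ln m}$, we have $|z_d|\le\zeta\ln^2m$, and hence $n^{-\zeta}\le\lambda^{z_d}\le n^\zeta$. So $h_d=\Omega(n^{-\alpha-\zeta})$ and $h_d=O(n^{-\alpha+\zeta})$. In particular $r/h_d\to0$ and $h_d\to0$.

*The regression group passes.* Take $\ell=|x\cdot\beta-y|/\|x\|$ and $g=\operatorname{sgn}(x\cdot\beta-y)\,x/\|x\|$. Taking expectations in the subgradient inequality shows that $G=\nabla f$. Also $G(\beta^*)=0$, because $\phi$ is symmetric and independent of $X$. By (ii), Lemma 7 applies with $q=p$.

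So after any $nr/(6p)$ or fewer edits, all minimizers are within $3Lr<\min_dh_d/4$ of $\beta^*$ in every coordinate. The event in Lemma 7 does not involve $h$, so the dependence of $h$ on the data is harmless. By (G), some grid has $A>nr/(6p)$, and its test passes.

The algorithm thus answers with probability $1-O(n^{-c\ln n})$. Its answer is $\beta^*+O(r)$ plus Laplace noise whose scale tends to zero, which proves consistency. $\square$

## 5 Two Examples

These examples support Remarks 2 and 3. The proof above does not use them.

**Example 8 (part (c) needs a nondegeneracy condition).** Let $p=2$, $\beta^*=0$ and $X=(1,U)$, with $U$ uniform on $[1,2]$. Let $\phi$ have density $\eta(t)\propto(|t|-1)_+e^{-|t|}$. Then
$$\tilde\phi=\frac{(U_2\phi_1-U_1\phi_2,\ \phi_2-\phi_1)}{U_2-U_1}.$$
Given $U_1,U_2$, each coordinate combines $\phi_1,\phi_2$ with coefficients of absolute value at least 1. Its conditional density is a convolution that is continuous, everywhere positive, and at most $\max\eta$. Averaging gives (i). Since $X$ is bounded, $E|\phi|<\infty$ and $\eta$ is continuous, $f$ has the continuous Hessian $2E[\eta(X\cdot\beta)XX^T/\|X\|]$. Finally, $E[XX^T/\|X\|]$ is positive definite. So all the hypotheses printed in [5] hold.

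However, $|y_i|>1$ and $\|x_i\|\le\sqrt5$ for every row. Thus $f_D$ is affine on the ball $\|\beta\|<1/\sqrt5$, and its gradient $-\sum_i\operatorname{sgn}(y_i)x_i/\|x_i\|$ there is almost surely nonzero. Hence $\|\beta(D)\|\ge1/\sqrt5$. The final noise is symmetric, so with probability at least $\frac12$ the output is $\perp$ or has norm at least $1/\sqrt5$. Consistency fails.

**Example 9 (the constant $2^p+3p+1$ needs calibrated noise).** Let $\kappa=2$, $p\ge4$ and $k=\lceil\ln^2n\rceil+4$. Let $D$ have $k$ rows $(e_1,0)$, with the other rows divided as evenly as possible among $(e_2,0),\dots,(e_p,0)$. Obtain $D'$ by changing one row $(e_1,0)$ to $(e_1,1)$.

In both databases at most one block solution is nonzero. So $h_d=n^{-1/2}$, and the scale tests pass with probability $1-o(1)$. For large $n$, Lemma 5 gives $A=k$ and $A'=k-2$ in every grid, both attained at $\beta=e_1/2$. Therefore $P(\perp)$ is bounded away from zero, and $P'(\perp)/P(\perp)\to e^{2^{p+1}\varepsilon}$. With negligible $\delta$, any valid privacy constant is at least $2^{p+1}>2^p+3p+1$.

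## 6 Conclusions and Open Problems

Private robust regression can be analyzed in the same way as the median, with $2p$ test points in place of two. Lemma 7 uses only convexity, bounded subgradients and a nonsingular derivative, so it applies to other estimators as well.

We have made no attempt to improve the dependence on $p$. It would be interesting to know whether the exact count $A$ can be computed substantially faster than by enumerating bases.
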